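# RISK-AVERSE LINEAR-QUADRATIC CONTROL WITH $Q$ SCENARIOS IN $\widetilde O(Q+\sqrt{Q\kappa})$ PDE SOLVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The work in risk-averse optimal control is usually measured in PDE solves. Known bounds on this work are much larger for nonsmooth risk measures, such as the conditional value-at-risk (CVaR), than for the expected value. We study this gap for quadratic tracking problems governed by a discretized linear PDE with $Q$ scenarios. We count state and adjoint solves, and we assume that explicit convex model problems, which involve no PDE, are solved exactly. Let $\kappa$ be the largest squared Hilbert–Schmidt norm of the control-to-observation maps divided by the control cost. For distributed elliptic control in at most three dimensions, $\kappa$ is bounded independently of the mesh. We prove that, for every convex risk measure, a randomized method reaches expected relative accuracy $\varepsilon$ with $O((Q+\sqrt{Q\kappa})\log^3(Q\kappa)\log(1/\varepsilon))$ solves. The constant is absolute, so the bound depends on neither the probability level nor a smoothing parameter. For $Q\ge\kappa$ it is optimal up to logarithmic factors. The method uses adjoint solves with random data. For methods confined to the span of scenario gradients, we determine the complexity of CVaR minimization up to logarithmic factors, provided the scenarios are equally likely and the tail contains sufficiently many of them. That complexity grows with the probability level.

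**Key words.** PDE Optimization, Conditional Value-At-Risk, Randomized Sketching, Oracle Complexity

**AMS subject classifications.** 49M41, 65K05, 68W20, 90C15

## 1. Introduction.

This paper concerns the number of partial differential equations (PDEs) that must be solved to compute a risk-averse optimal control. Once the uncertain inputs are replaced by $Q$ scenarios, one evaluation of all scenario costs and gradients takes $Q$ state solves and $Q$ adjoint solves. We show that, for linear PDEs, quadratic costs and large $Q$, the entire optimization needs only polylogarithmically more solves than this one evaluation, whichever convex risk measure is used.

Kouri and Surowiec [10] developed two methods for minimizing the conditional value-at-risk (CVaR) [23] under PDE constraints. The first smooths CVaR, and its reported iteration counts grow as the smoothing is removed. The second is a fixed-point iteration for a regularized dual problem. Its reported counts are insensitive to the regularization, but it requires a large control cost $\alpha$. They also observe that adjoints are needed only where the worst-case density is positive, and suggest that this structure could save many PDE solves. Later algorithms treat the nonsmoothness by multiplier updates and adaptive smoothing [1, 2, 11]. We ask how few solves suffice when $\alpha$ is small and the risk measure is not smoothed.

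Let $\kappa_0=L/\alpha$, where $L$ bounds the norms of the scenario Hessians. For the expected value, accelerated variance reduction needs $\widetilde O(Q+\sqrt{Q\kappa_0})$ scenario gradients [8, 14, 16], where $\widetilde O$ hides logarithmic factors. For general convex risk measures, the best linearly convergent gradient bound known to us is $O(Q\sqrt{\kappa_0}\log(1/\varepsilon))$, obtained by linearizing inside the risk measure [13], [20, Sec. 2.3]. The variance-reduced method of [19] converges linearly when the dual problem is regularized, and its bound diverges as the regularization vanishes. For the maximum of $Q$ normalized smooth convex functions and absolute accuracy $\varepsilon$, $\widetilde O(Q\varepsilon^{-1/3}+\varepsilon^{-2})$ evaluations suffice [5], and the first term cannot be improved for general nonquadratic functions [4]. Worst-case least squares is treated in [18], where the unit of cost is a linear system involving all scenarios.

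Our main result comes from a sketching approach. Let $\kappa=\tau/\alpha$, where $\tau$ bounds the traces of the scenario Hessians. For distributed elliptic control, the standard bounds for $\tau$ and $L$ differ by a factor depending only on the domain. Theorem 4.5 shows that $\widetilde O(Q+\sqrt{Q\kappa})$ solves suffice for every convex risk measure, including CVaR at any level and the worst case. The method replaces each Hessian by a random approximation, initially of logarithmic rank. Such approximations are very poor as operators, and the optimizer can exploit their errors. We prove, however, that no direction is badly underestimated by many of them at once. Independent test sketches identify the scenarios being exploited, and only those receive further solves.

Several ingredients are borrowed. Combining an exact gradient with a sketched Hessian is the idea of the iterative Hessian sketch [22], and adaptive sketch sizes appear in [12]. Both concern a single least-squares function. Adjoint solves with Gaussian data are used for error estimation in [24]. Our doubling rule is in the spirit of Clarkson [6], and discarding a test sketch once it has influenced the iteration is the sketch switching of [3]. Our uniform estimate uses the PAC-Bayesian change of measure of [15, 21].

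The second approach uses only scenario gradients. As in [17], each scenario keeps its own linearization point, but we move these points by a recursive random extrapolation. For CVaR at level $\beta$ this takes $\widetilde O(Q+\sqrt{Q\kappa_0/(1-\beta)})$ gradients (Theorem 5.3). For equally likely scenarios with $(1-\beta)Q\ge\kappa_0^{1/3}$ and accuracy $\varepsilon\le1/\kappa_0$, no method confined to the span of the gradients improves on this by more than logarithmic factors (Theorem 5.4). Independence of $\beta$ therefore requires leaving that class.

All bounds count PDE solves. As in [20] and the first method of [13], we assume that convex model problems built from stored vectors are solved exactly, and we do not bound their arithmetic cost. The constants are not optimized, and we report no numerical experiments.

We first formulate the problem and the cost model. We then recall some properties of risk measures and prove an acceleration lemma. Next we develop the sketching approach, with consequences for CVaR and for nonlinear PDEs. The gradient approach and its lower bound follow, and we close with open questions.

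## 2. Problem Formulation.

Let $\Omega\subset\mathbb R^n$, $n\le3$, be a bounded domain with control and observation regions $\Omega_c,\Omega_o\subseteq\Omega$. Our motivating state equation for scenario $i\in\{1,\dots,Q\}$ is

$$-\nabla\cdot(a_i\nabla u_i)=f_i+\chi_{\Omega_c}z\quad\text{in }\Omega,\qquad u_i=0\quad\text{on }\partial\Omega. \tag{2.1}$$

After spatial discretization, the misfit between $u_i$ and a target $\bar u\in L^2(\Omega_o)$ has the form $A_iz-b_i$. Only this structure is used below, so other linear PDEs are covered as well.

Thus let $\mathcal Z$ and $\mathcal Y_i$ be real Hilbert spaces of arbitrary finite dimension, let $A_i:\mathcal Z\to\mathcal Y_i$ be linear, and let $b_i\in\mathcal Y_i$. We consider

$$\underset{z\in\mathcal Z}{\text{minimize}}\quad J(z)=\sigma[T(z)]+\psi(z),\qquad T_i(z)=\tfrac12\|A_iz-b_i\|^2, \tag{2.2}$$

where $T=(T_1,\dots,T_Q)$ and $Q\ge2$. We write $H_i=A_i^*A_i$ and $r_i(d)=\|A_id\|^2$.

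ASSUMPTION 2.1.

1. *The function $\sigma:\mathbb R^Q\to\mathbb R$ is a convex risk measure. That is, it is convex, nondecreasing in each coordinate, and satisfies $\sigma[X+t\mathbf 1]=\sigma[X]+t$.*
2. *The function $\psi:\mathcal Z\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous, and $\psi-\frac\alpha2\|\cdot\|^2$ is convex for a known $\alpha>0$.*
3. *We know numbers $\tau,L\ge2\alpha$ with $\operatorname{tr}H_i\le\tau$ and $\|H_i\|\le L$ for all $i$. We set $\kappa=\tau/\alpha$ and $\kappa_0=L/\alpha$.*

This assumption is in force throughout. The function $\psi$ may include control constraints and sparsity terms. Problem (2.2) has a unique solution $z^*$ with value $J^*$, and

$$J(z)-J^*\ge\tfrac\alpha2\|z-z^*\|^2. \tag{2.3}$$

Given $z_0\in\operatorname{dom}\psi$ and $0<\varepsilon\le\frac12$, we call a random control $z$ an *$\varepsilon$-solution* if

$$\mathbb E[J(z)-J^*]\le\varepsilon\,(J(z_0)-J^*).$$

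A *solve* is one evaluation of $z\mapsto A_iz-b_i$ (a state solve) or of $y\mapsto A_i^*y$ (an adjoint solve). One evaluation of $(T_i,\nabla T_i)$ takes two solves. The functions $\sigma$ and $\psi$ are known. A *model problem* has the form (2.2), with each $T_i$ replaced by a stored affine or convex quadratic function, and possibly with a proximal term added to $\psi$. Model problems require no solves. All implied constants below are absolute.

The following standard estimate shows that $\kappa$ is mesh independent for (2.1).

PROPOSITION 2.2. *Let $a_i\in L^\infty(\Omega)$ satisfy $a_i\ge a_{\min}>0$. Discretize (2.1) by the Galerkin method in spaces $V_i\subset H_0^1(\Omega)$, and equip $\mathcal Z$ and $\mathcal Y_i$ with the $L^2$ inner products. If $\Lambda_1\le\Lambda_2\le\cdots$ are the Dirichlet eigenvalues of $-\Delta$ on $\Omega$, then*

$$\|H_i\|\le a_{\min}^{-2}\Lambda_1^{-2},\qquad \operatorname{tr}H_i\le a_{\min}^{-2}\sum_{j\ge1}\Lambda_j^{-2}<\infty .$$

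*Proof.* The Galerkin solution operator is self-adjoint on $L^2(\Omega)$. By the min-max principle, its $j$th eigenvalue is at most $(a_{\min}\Lambda_j)^{-1}$. The map $A_i$ is obtained by composing it with extension by zero and with restriction, which increase neither the operator norm nor the Hilbert–Schmidt norm. The series converges because $\Lambda_j$ grows like $j^{2/n}$ and $n\le3$. □

No regularity with respect to the random parameters is needed, and the mesh may depend on the scenario. In particular, the proposition covers the example with an uncertain interface in [10, Sec. 6.1].

## 3. Risk Measures and Proximal Acceleration.

Let $\mathcal A$ be the set of all subgradients of $\sigma$ at all points. By monotonicity and translation equivariance, its elements are probability vectors. The subgradient inequality at $X+Y$ gives

$$\sigma[X+Y]\le\sigma[X]+\sup_{\vartheta\in\mathcal A}\vartheta\cdot Y. \tag{3.1}$$

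Some results, though not the main theorem, involve known numbers $c_i\le1$ such that

$$\vartheta_i\le c_i\quad\text{for all }\vartheta\in\mathcal A,\qquad \Gamma=\sum_{i=1}^Qc_i. \tag{3.2}$$

For scenario probabilities $\omega_i$ and $0\le\beta<1$, the conditional value-at-risk is

$$\mathrm{CVaR}_\beta[X]=\max\Big\{\vartheta\cdot X\ :\ 0\le\vartheta_i\le\frac{\omega_i}{1-\beta},\ \sum_i\vartheta_i=1\Big\}.$$

It satisfies (3.2) with $\Gamma\le(1-\beta)^{-1}$. The smoothed and the dual-regularized versions of CVaR in [10] are convex risk measures with the same $c_i$, for every value of their parameters. If $\omega_i=1/Q=1-\beta$, then CVaR is the maximum over the scenarios.

Both approaches use the following form of accelerated proximal iteration [8, 16]. We include a proof for nonsmooth $J$.

LEMMA 3.1. *Let $\lambda>0$, $\rho=\sqrt{\alpha/(\alpha+\lambda)}$ and $J_y=J+\frac\lambda2\|\cdot-y\|^2$. Suppose a routine, given $y\in\mathcal Z$ and $x\in\operatorname{dom}\psi$, returns $x^+$ with*

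$$\mathbb E[J_y(x^+)-\min J_y]\le\frac{\rho^2}{48}\,\big(J_y(x)-\min J_y\big).$$

*Then $\lceil4\rho^{-1}\log(2/\varepsilon)\rceil$ calls yield an $\varepsilon$-solution of (2.2).*

*Proof.* Start from $x=v=z_0$. In each step, set $y=(x+\rho v)/(1+\rho)$, call the routine, and set $v^+=x+(x^+-x)/\rho$. Define

$$\mathcal V=J(x)-J^*+\tfrac\alpha2\|v-z^*\|^2 .$$

Let $p$ minimize $J_y$, and put $\hat v=x+(p-x)/\rho$ and $w=(1-\rho)x+\rho z^*$. Then

$$w-p=\rho(z^*-\hat v),\qquad w-y=\rho\,\frac{(z^*-v)+\rho(z^*-x)}{1+\rho}.$$

Since $\lambda\rho^2=\alpha(1-\rho^2)$, the second identity gives

$$\tfrac\lambda2\|w-y\|^2\le\tfrac\alpha2(1-\rho)\big(\|v-z^*\|^2+\rho\|x-z^*\|^2\big).$$

Strong convexity of $J$ gives $J(w)\le(1-\rho)J(x)+\rho J^*-\frac\alpha2\rho(1-\rho)\|x-z^*\|^2$. As $J_y$ is $(\alpha/\rho^2)$-strongly convex, we obtain

$$J_y(p)-J^*+\tfrac\alpha2\|\hat v-z^*\|^2\le J_y(w)-J^*\le(1-\rho)\mathcal V .$$

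Let $\eta=J_y(x^+)-J_y(p)$, so that $\frac\alpha2\|v^+-\hat v\|^2\le\eta$. Young's inequality and $J_y(p)\ge J^*$ yield

$$\mathcal V^+\le(1+\tfrac\rho2)(1-\rho)\mathcal V+(2+\tfrac2\rho)\eta\le(1-\tfrac\rho2)\mathcal V+\tfrac4\rho\eta .$$

By (2.3), $J_y(x)-J_y(p)\le J(x)-J^*+\frac\alpha2\|x-v\|^2\le3\mathcal V$. Hence, conditionally on $(x,v)$, we have $\mathbb E\mathcal V^+\le(1-\rho/4)\mathcal V$. Initially $\mathcal V\le2(J(z_0)-J^*)$, and the claim follows. □

## 4. Sketching Approach.

Fix $z\in\operatorname{dom}\psi$, and set $d^*=z^*-z$ and $\ell_i(d)=T_i(z)+\langle\nabla T_i(z),d\rangle$. Then

$$T_i(z+d)=\ell_i(d)+\tfrac12r_i(d).$$

We compute the affine functions $\ell_i$ exactly and estimate the quadratic forms $r_i$ from random adjoint solves.

### 4.1. Random Adjoint Solves.

A *sketch of size $m$* for scenario $i$ is the quadratic form

$$q(d)=\frac1m\sum_{l=1}^m\langle A_i^*g_l,d\rangle^2,$$

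where $g_1,\dots,g_m$ are independent standard Gaussian vectors in $\mathcal Y_i$. It costs $m$ adjoint solves, and its trace is $\operatorname{tr}q=\frac1m\sum_l\|A_i^*g_l\|^2$. For each fixed $d$,

$$\Pr[q(d)<\tfrac12r_i(d)],\quad \Pr[q(d)>2r_i(d)],\quad \Pr[\operatorname{tr}q>2\tau]\quad\text{are each at most } e^{-m/12}. \tag{4.1}$$

Indeed, $q(d)$ has the law of $r_i(d)\chi_m^2/m$, and the two Chernoff bounds are $(\sqrt e/2)^{m/2}$ and $(2/e)^{m/2}$. Moreover, $\operatorname{tr}q$ equals $\operatorname{tr}H_i$ times a convex combination of variables with law $\chi_m^2/m$. By convexity of the exponential, the second Chernoff bound applies to it as well.

The estimates (4.1) do not apply to a direction computed from the sketches. We say that a unit vector $d$ *defeats* a sketch $q$ for scenario $i$ if

$$r_i(d)\ge\max\{16\,q(d),\alpha\}.$$

A small sketch is typically easy to defeat. The next lemma limits how much can be defeated simultaneously, independently of the dimension and of the number of sketches. Let $C_0=2^{12}$.

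LEMMA 4.1. *Let $(q_\nu)$ be a finite family of independent sketches whose sizes satisfy $\sum_\nu e^{-m_\nu/24}\le1/16$. Let $r_\nu$ be the form that $q_\nu$ estimates, and let $\mathcal B(d)$ be the set of $\nu$ such that $d$ defeats $q_\nu$. With probability at least $7/8$, all unit vectors $d\in\mathcal Z$ satisfy*

$$\sum_{\nu\in\mathcal B(d)}m_\nu\le C_0\kappa,\qquad \sum_{\nu\in\mathcal B(d)}m_\nu r_\nu(d)\le C_0\tau(1+\log\kappa). \tag{4.2}$$

*Proof.* For $x\in\mathcal Z$, let $F(x)$ be the sum of $m_\nu$ over all $\nu$ with $q_\nu(x)<\frac12r_\nu(x)$. For fixed $x$, independence and (4.1) give

$$\mathbb E\,e^{F(x)/24}\le\prod_\nu\big(1+e^{-m_\nu/24}\big)\le2 .$$

Let $\zeta$ be an independent standard Gaussian vector in $\mathcal Z$. By Fubini's theorem, Markov's inequality and (4.1), with probability at least $7/8$ the sketches satisfy

$$\mathbb E_\zeta\,e^{F(\zeta)/24}\le32\qquad\text{and}\qquad\operatorname{tr}q_\nu\le2\tau\quad\text{for all }\nu.$$

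Fix such sketches, a unit vector $d$ and a number $\theta\in[\alpha,\tau]$. Put $a=12\sqrt{\tau/\theta}$. Translation of the Gaussian measure gives

$$\mathbb E_\zeta\exp\Big(\tfrac1{24}F(ad+\zeta)-a\langle d,\zeta\rangle-\tfrac{a^2}2\Big)=\mathbb E_\zeta\,e^{F(\zeta)/24}\le32 .$$

By Jensen's inequality,

$$\mathbb E_\zeta F(ad+\zeta)\le12a^2+24\log32\le\tfrac12C_0\,\tau/\theta. \tag{4.3}$$

Now let $\nu\in\mathcal B(d)$ satisfy $r_\nu(d)\ge\theta$, and put $R=a\sqrt{r_\nu(d)}\ge12\sqrt\tau$. The mean of $r_\nu(\zeta)+q_\nu(\zeta)$ is at most $3\tau$, so this sum is at most $9\tau$ with probability at least $\frac12$. On that event, the triangle inequality for the seminorms $\sqrt{q_\nu}$ and $\sqrt{r_\nu}$ gives

$$\sqrt{q_\nu(ad+\zeta)}\le\tfrac14R+3\sqrt\tau\le\tfrac12R,\qquad \sqrt{r_\nu(ad+\zeta)}\ge R-3\sqrt\tau\ge\tfrac34R .$$

Since $\frac14<\frac12\cdot\frac9{16}$, the index $\nu$ then contributes $m_\nu$ to $F(ad+\zeta)$. Comparison with (4.3) shows that

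$$\sum_{\nu\in\mathcal B(d),\ r_\nu(d)\ge\theta}m_\nu\le C_0\,\tau/\theta\qquad\text{for all }\theta\in[\alpha,\tau].$$

The choice $\theta=\alpha$ gives the first bound in (4.2). For $\nu\in\mathcal B(d)$ we have $\alpha\le r_\nu(d)\le\tau$, and hence $r_\nu(d)=\alpha+\int_\alpha^\tau\mathbf 1[r_\nu(d)\ge\theta]\,\mathrm d\theta$. Multiplying by $m_\nu$ and summing gives the second bound. □

### 4.2. Descent from Sketched Models.

Given sketches $q=(q_1,\dots,q_Q)$, we consider the model problem

$$\underset{d\in\mathcal Z}{\text{minimize}}\quad M_q(d)=\sigma\big[\ell(d)+\tfrac14q(d)\big]+\psi(z+d). \tag{4.4}$$

If $q_i(d^*)\le2r_i(d^*)$ for all $i$, then monotonicity of $\sigma$ gives

$$\min M_q\le M_q(d^*)\le J^*. \tag{4.5}$$

In that case, $z=z^*$ whenever $d=0$ solves (4.4), because $M_q(0)=J(z)$. The next lemma shows that descent requires the sketches to be accurate only on average over a sequence of models. Let $s=1/128$.

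LEMMA 4.2. *Let $q^1,\dots,q^N$ satisfy $q_i^t(d^*)\le2r_i(d^*)$ for all $i$ and $t$. Suppose the minimizers $d_t$ of $M_{q^t}$ are nonzero, and set*

$$e_t=\frac{d_t}{\|d_t\|},\qquad w_t=\frac{\|d_t\|^{-2}}{\sum_{l=1}^N\|d_l\|^{-2}},\qquad z^+=z+s\sum_{t=1}^Nw_td_t. \tag{4.6}$$

*Define $Y_i=\frac1N\sum_t\big(r_i(e_t)-64q_i^t(e_t)\big)$. If $\vartheta\cdot Y\le127\alpha$ for all $\vartheta\in\mathcal A$, then*

$$J(z^+)-J^*\le(1-s)(J(z)-J^*).$$

*Proof.* Let $\Delta=\sum_tw_t\|d_t\|^2$, so that $w_t\|d_t\|^2=\Delta/N$ for each $t$. We have $z^+=\sum_tw_t(z+sd_t)$ and

$$T_i(z+sd)=(1-s)T_i(z)+s\ell_i(d)+\tfrac{s^2}2r_i(d).$$

Convexity of $T_i$ and the identity $32s^2=s/4$ give, componentwise,

$$T(z^+)\le(1-s)T(z)+s\sum_tw_t\big(\ell(d_t)+\tfrac14q^t(d_t)\big)+\tfrac{s^2}2\Delta\,Y .$$

Strong convexity of $\psi$ gives

$$\psi(z^+)\le(1-s)\psi(z)+s\sum_tw_t\psi(z+d_t)-\tfrac\alpha2s(1-s)\Delta .$$

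We apply $\sigma$ to the first inequality, using monotonicity, (3.1) and convexity, and add the second. The terms containing $\Delta$ cancel because $127s=1-s$. Thus

$$J(z^+)\le(1-s)J(z)+s\sum_tw_tM_{q^t}(d_t),$$

and (4.5) completes the proof. □

### 4.3. Adaptive Sketch Sizes.

We do not know in advance which sketches the minimizers of (4.4) will defeat, and checking this by state solves would cost $Q$ solves per model. We use a second, independent set of sketches instead. Set

$$D=13+\lceil\log_2\kappa\rceil,\qquad N=\lceil\kappa D\rceil,\qquad m_j=2^j\lceil24\log(32QN)\rceil,\qquad B=8C_0N(1+\log\kappa).$$

ALGORITHM 4.3. *The input is $z\in\operatorname{dom}\psi$.*

1. *Compute $\ell_1,\dots,\ell_Q$. Give each scenario $i$ the level $0$, a counter equal to zero, and two independent sketches of size $m_0$: a model sketch $q_i$ and a test sketch $v_i$.*
2. *For $t=1,\dots,N$:*
   - *(a) Solve (4.4) with the current model sketches to obtain $d_t$. If $d_t=0$, return $z$. Otherwise set $e_t=d_t/\|d_t\|$.*
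   - *(b) Scenario $i$ raises an alarm if $v_i(e_t)\ge\max\{32q_i(e_t),2\alpha\}$. In that case, add $v_i(e_t)$ to its counter.*
   - *(c) Promote each scenario whose counter is at least $\tau$ from its level $j$ to level $j+1$. Reset its counter, and replace both of its sketches by new independent sketches of size $m_{j+1}$.*

   *If step 2 would use more than $B$ solves in total, stop and return $z$.*
3. *Form $z^+$ by (4.6). Return whichever of $z$ and $z^+$ has the smaller value of $J$.*

PROPOSITION 4.4. *Algorithm 4.3 uses $O(Q\log(Q\kappa)+\kappa\log^2\kappa)$ solves and $O(\kappa\log\kappa)$ model problems. Its output $\hat z$ satisfies*

$$\mathbb E[J(\hat z)-J^*]\le\tfrac{255}{256}\,(J(z)-J^*). \tag{4.7}$$

*Proof.* The algorithm uses at most $3Q+2Qm_0+B$ solves and $N$ model problems, and it never increases $J$. It therefore suffices to show that, with probability at least $\frac12$, it reduces $J-J^*$ by the factor $1-s$.

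We analyze the run without the budget $B$ and check below that the budget is respected. Imagine that the model sketches $q_{ij}$ and test sketches $v_{ij}$ of all levels $0\le j\le N$ are drawn in advance. The choice of $m_j$ gives

$$\sum_{i,j}e^{-m_j/24}\le Q\sum_{j\ge0}(32QN)^{-2^j}\le\frac1{16N}. \tag{4.8}$$

We use three events.

The first is that (4.2) holds for the family $(q_{ij})$. By Lemma 4.1, it fails with probability at most $\frac18$.

The second is that $q_{ij}(d^*)\le2r_i(d^*)$ for all $i,j$. The vector $d^*$ does not depend on the sketches, so by (4.1) and (4.8) this event fails with probability at most $\frac1{16}$.

The third is that, in every round $t$, the test sketch $v_i^t$ then held by each scenario $i$ satisfies

$$\tfrac12r_i(e_t)\le v_i^t(e_t)\le2r_i(e_t). \tag{4.9}$$

To bound its probability, fix $(i,j)$ and consider a modified run in which scenario $i$ is never promoted beyond level $j$. The at most $N$ directions of the modified run do not depend on $v_{ij}$. They coincide with the actual directions up to and including the round in which scenario $i$ leaves level $j$, or throughout if it never does. They therefore include every direction at which the actual run evaluates $v_{ij}$. By (4.1), the sketch $v_{ij}$ violates (4.9) with probability at most $2Ne^{-m_j/12}$. By (4.8), the third event fails with probability at most $\frac18$.

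With probability greater than $\frac12$ all three events occur, and we assume from now on that they do. If scenario $i$ raises an alarm in round $t$, then (4.9) shows that $e_t$ defeats its current model sketch $q_i^t$. Let $m_i^t$ be the size of this sketch. A promotion from size $m$ costs $4m$ solves and is preceded by counter increments, at that size, which total at least $\tau$. By (4.9) and (4.2), the cost of all promotions is at most

$$\frac4\tau\sum_t\ \sum_{i\text{ alarmed in round }t}m_i^t\,v_i^t(e_t)\le\frac8\tau\,N\,C_0\tau(1+\log\kappa)=B .$$

Thus the budget is respected. If some $d_t$ vanishes, then $z=z^*$ by (4.5), and there is nothing more to prove.

Otherwise, fix $i$. By the first bound in (4.2), an alarm at level $j$ implies $2^j\le m_j\le C_0\kappa$. Hence scenario $i$ raises alarms at no more than $D$ levels. Each increment of its counter is at most $2\tau$ by (4.9), so the increments at one level total at most $3\tau$. Using (4.9) again, the sum of $r_i(e_t)$ over the rounds with an alarm is at most $6\tau D$. In a round without an alarm,

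$$r_i(e_t)\le2v_i^t(e_t)\le64q_i^t(e_t)+4\alpha .$$

Consequently $Y_i\le4\alpha+6\tau D/N\le10\alpha$ for every $i$. Since $\mathcal A$ consists of probability vectors, Lemma 4.2 applies. □

We can now prove the main result.

THEOREM 4.5. *Let Assumption 2.1 hold. A randomized algorithm computes an $\varepsilon$-solution of (2.2) with*

$$O\Big(\big(Q+\sqrt{Q\kappa}\big)\log^3(Q\kappa)\,\log(1/\varepsilon)\Big)$$

*solves and model problems. If $\kappa\le Q$, then $O(Q\log^2Q\,\log(1/\varepsilon))$ suffice. The constants do not depend on $\sigma$, $\psi$, the data $A_i,b_i$, or the dimensions.*

*Proof.* If $\kappa\le Q$, repeat Algorithm 4.3 $\lceil256\log(1/\varepsilon)\rceil$ times with new sketches each time, and apply Proposition 4.4.

If $\kappa>Q$, choose $\lambda>0$ with $\alpha+\lambda=\tau/Q$. Each $J_y$ is again of the form (2.2), with $\kappa$ replaced by $Q$, and $\rho=\sqrt{Q/\kappa}$. By the first case, the routine required in Lemma 3.1 costs $O(Q\log^2Q\log\kappa)$. It is called $O(\sqrt{\kappa/Q}\,\log(1/\varepsilon))$ times. □

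REMARK 4.6. Every method needs $\Omega(Q)$ solves on some problem, so Theorem 4.5 is optimal for $Q\ge\kappa$ up to factors logarithmic in $Q$ and $1/\varepsilon$. Take CVaR with equal weights, $\mathcal Z=\mathbb R$, $\psi(z)=\frac\alpha2z^2$ and $z_0=0$. Give one uniformly random scenario the cost $\frac\tau4(z\pm1)^2$, with a random sign, and give the others zero data. If that scenario is never queried, the output does not depend on the sign, and its objective value averaged over the sign is at least $J(0)$. A $\frac12$-solution must therefore query it with probability at least $\frac12$. The first $Q/4$ solves find it with probability at most $\frac14$, so the expected cost is at least $Q/16$.

### 4.4. Two Consequences.

When no scenario can carry much weight, the test sketches are unnecessary and one model problem per iteration is enough.

COROLLARY 4.7. *Let (3.2) hold. Given $z\in\operatorname{dom}\psi$, draw for each scenario $i$ one sketch of size*

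$$\big\lceil24\log(16Q)+C_0c_i\kappa(1+\log\kappa)\big\rceil .$$

*Let $d$ solve (4.4), and let $\hat z$ be the better of $z$ and $z+sd$. Then (4.7) holds. In particular, for $\mathrm{CVaR}_\beta$ an $\varepsilon$-solution is obtained in $O(\log(1/\varepsilon))$ iterations, each with one model problem and $O(Q\log Q+(1-\beta)^{-1}\kappa\log\kappa)$ solves.*

*Proof.* With probability at least $\frac78-\frac1{16}$, both (4.2) and the inequalities $q_i(d^*)\le2r_i(d^*)$ hold. On this event we may assume $d\ne0$ and set $e=d/\|d\|$. In Lemma 4.2 with $N=1$, we have $Y_i\le\alpha$ for $i\notin\mathcal B(e)$, and $Y_i\le r_i(e)$ for all $i$. By (4.2) and the choice of the sizes,

$$\vartheta\cdot Y\le\alpha+\sum_{i\in\mathcal B(e)}c_ir_i(e)\le\alpha+\frac\tau\kappa=2\alpha\qquad\text{for all }\vartheta\in\mathcal A.$$

Lemma 4.2 now gives (4.7). □

The solves of one iteration fall into three parallel batches: the states at $z$, all adjoints, and the states at $z+sd$. The iteration count is independent of any smoothing or dual regularization, as was observed for the fixed-point method in [10, Table 6.2]. Here this holds for every $\alpha>0$.

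Nonlinear state equations can be treated through Gauss–Newton models, by the usual prox-linear argument [7].

COROLLARY 4.8. *In (2.2), let $T_i(z)=\frac12\|R_i(z)\|^2$ with $R_i$ differentiable. Suppose there is $\mu>0$ such that, for all $i$ and all $x,z\in\operatorname{dom}\psi$,*

$$\operatorname{tr}\big(R_i'(z)^*R_i'(z)\big)\le\tau,\qquad \Big|T_i(x)-\tfrac12\|R_i(z)+R_i'(z)(x-z)\|^2\Big|\le\tfrac\mu2\|x-z\|^2 .$$

*Define the stationarity measure $\mathcal D(z)=J(z)-\inf_x\{J(x)+\mu\|x-z\|^2\}$. There is an iteration that uses $Q$ nonlinear solves and $O(Q\log(Q\kappa)+\kappa\log^2\kappa)$ linearized or adjoint solves per step and satisfies*

$$\frac1K\sum_{k=0}^{K-1}\mathbb E\,\mathcal D(z_k)\le\frac{256\,(J(z_0)-\inf J)}K\qquad\text{for all }K\ge1 .$$

*Proof.* Let $G_k$ be obtained from $J$ by linearizing each $R_i$ at $z_k$ and adding $\frac\mu2\|\cdot-z_k\|^2$. Monotonicity and translation equivariance give $J\le G_k\le J+\mu\|\cdot-z_k\|^2$. Let $z_{k+1}$ be the output of Algorithm 4.3 applied to $G_k$ at $z_k$. By (4.7),

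$$\mathbb E[J(z_{k+1})\mid z_k]\le J(z_k)-\tfrac1{256}\big(J(z_k)-\min G_k\big)\le J(z_k)-\tfrac1{256}\mathcal D(z_k).$$

Taking expectations and summing over $k$ proves the claim. □

## 5. Gradient Approach.

We now allow only evaluations of $(T_i,\nabla T_i)$. The algorithm of this section uses the bound $L$ and does not need $\tau$.

### 5.1. Linearization at Scenario-Dependent Points.

By the subdifferential sum and chain rules, there is $\vartheta^*\in\partial\sigma[T(z^*)]$ with $-\sum_i\vartheta_i^*\nabla T_i(z^*)\in\partial\psi(z^*)$. Set

$$H=\sum_i\vartheta_i^*H_i,\qquad |d|^2=\langle(H+2\alpha I)d,d\rangle .$$

These objects appear only in the analysis. Since the $T_i$ are quadratic and $\psi$ is strongly convex, all $u\in\mathcal Z$ and $X\in\mathbb R^Q$ satisfy

$$\sigma[T(u)-X]+\psi(u)\ge J^*+\tfrac12\langle(H+\alpha I)(u-z^*),u-z^*\rangle-\vartheta^*\cdot X. \tag{5.1}$$

For linearization points $\phi=(\phi_1,\dots,\phi_Q)\in\mathcal Z^Q$, let $u(\phi)$ minimize

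$$M^\phi(u)=\sigma\Big[\big(T_i(\phi_i)+\langle\nabla T_i(\phi_i),u-\phi_i\rangle\big)_{i=1}^Q\Big]+\psi(u).$$

We write $\phi-x$ for $(\phi_i-x)_i$, and we measure such deviations by the quadratic form

$$W(\delta)=\sum_i\vartheta_i^*r_i(\delta_i)+\frac1\alpha\Big\|\sum_i\vartheta_i^*H_i\delta_i\Big\|^2 .$$

LEMMA 5.1. *Let $x\in\mathcal Z$, $0<h\le1/(2\kappa_0+4)$ and $x^+=x+h(u(\phi)-x)$. Then*

$$|x^+-z^*|^2+|x^+-x|^2\le(1-h)|x-z^*|^2+h\,W(\phi-x).$$

*Proof.* Write $u=u(\phi)$, $d=u-x$ and $\delta=\phi-x$. The $i$th linearization has the value $T_i(u)-\frac12r_i(d-\delta_i)$ at $u$. Since $M^\phi\le J$ and $M^\phi$ is strongly convex, $M^\phi(u)+\frac\alpha2\|u-z^*\|^2\le J^*$. Combining this with (5.1), expanding the squares and using Young's inequality, we obtain

$$|u-z^*|^2\le\sum_i\vartheta_i^*r_i(d-\delta_i)\le|d|^2-\alpha\|d\|^2+W(\delta).$$

Therefore

$$\begin{aligned}|x^+-z^*|^2&=(1-h)|x-z^*|^2+h|u-z^*|^2-h(1-h)|d|^2\\&\le(1-h)|x-z^*|^2+h^2|d|^2-h\alpha\|d\|^2+hW(\delta).\end{aligned}$$

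Finally, $|d|^2\le\alpha(\kappa_0+2)\|d\|^2$ implies $\alpha\|d\|^2\ge2h|d|^2$, and the claim follows. □

### 5.2. A Recursive Method.

The steps in Lemma 5.1 are short, and relinearizing every scenario after each of them would be too expensive. We instead move a few randomly chosen points $\phi_i$ by a large amount, so that they follow $x$ in expectation. Set

$$n=\lceil\log_2(\kappa_0+2)\rceil,\qquad h_j=2^{j-n-1}\quad(0\le j\le n).$$

Define $P_0(x,\phi)=x+h_0(u(\phi)-x)$. For $0\le j<n$, the random point $P_{j+1}(x,\phi)$ is computed as follows.

1. Compute $x_1=P_j(x,\phi)$.
2. Select each scenario $i$ independently with probability $p_i=\min\{1,2nh_j(1+c_i\kappa_0)\}$. If $i$ is selected, set $\phi_i'=\phi_i+(x_1-x)/p_i$ and evaluate $(T_i,\nabla T_i)$ there. Otherwise set $\phi_i'=\phi_i$.
3. Compute $x_2=P_j(x_1,\phi')$ and return $x+\frac n{n+1}(x_2-x)$.

Every call uses new random numbers. The linearizations at $\phi$ remain stored during the call.

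LEMMA 5.2. *Let (3.2) hold, and let $\phi_i=x$ for all $i$. Then*

$$\mathbb E\,|P_n(x,\phi)-z^*|^2\le\tfrac78|x-z^*|^2,$$

*and the expected number of gradient evaluations is at most $Q+\frac12n^2(Q+\Gamma\kappa_0)$.*

*Proof.* Define $\gamma_0=h_0$ and $\gamma_{j+1}=\frac n{n+1}\gamma_j(2-\gamma_j)$, a recurrence of the kind found in recursive contraction [9]. Then $0\le\gamma_j\le h_j\le\frac12$. We show by induction that, for arbitrary $x$ and $\phi$,

$$\mathbb E\Big[|P_j(x,\phi)-z^*|^2+\tfrac1n|P_j(x,\phi)-x|^2\Big]\le(1-\gamma_j)|x-z^*|^2+h_jW(\phi-x). \tag{5.2}$$

For $j=0$ this follows from Lemma 5.1. Assume it holds for $j$, and put $\Delta=x_1-x$. If $\chi_i$ indicates the selection of scenario $i$, then

$$\phi_i'-x_1=\phi_i-x+(\chi_i/p_i-1)\Delta .$$

Given $x_1$, the added terms are independent and have mean zero. Since $\|H_i\Delta\|^2\le Lr_i(\Delta)$ and $\vartheta_i^*\le c_i$,

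$$\begin{aligned}\mathbb E[W(\phi'-x_1)\mid x_1]&\le W(\phi-x)+\sum_i\frac{1-p_i}{p_i}(1+c_i\kappa_0)\,\vartheta_i^*r_i(\Delta)\\&\le W(\phi-x)+\frac{|\Delta|^2}{2nh_j}.\end{aligned}$$

We apply (5.2) to the second call and then, using $1-\gamma_j\ge\frac12$, to the first. This gives

$$\begin{aligned}\mathbb E|x_2-z^*|^2&\le\mathbb E\Big[(1-\gamma_j)|x_1-z^*|^2+\tfrac1{2n}|\Delta|^2\Big]+h_jW(\phi-x)\\&\le(1-\gamma_j)^2|x-z^*|^2+2h_jW(\phi-x).\end{aligned}$$

The returned point $P$ satisfies the identity

$$|P-z^*|^2+\tfrac1n|P-x|^2=\tfrac1{n+1}|x-z^*|^2+\tfrac n{n+1}|x_2-z^*|^2,$$

which proves (5.2) for $j+1$. Since $\sum_{j<n}\gamma_j\le\frac12$,

$$\gamma_n=\Big(\frac n{n+1}\Big)^nh_n\prod_{j<n}\Big(1-\frac{\gamma_j}2\Big)\ge\frac1e\cdot\frac12\cdot\frac34>\frac18 .$$

As $W(0)=0$, the contraction follows.

The initial linearization takes $Q$ evaluations. The routine $P_{j+1}$ is called $2^{n-j-1}$ times, and each call selects at most $2nh_j(Q+\Gamma\kappa_0)$ scenarios in expectation. Each of the $n$ levels therefore contributes at most $\frac n2(Q+\Gamma\kappa_0)$ evaluations. □

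THEOREM 5.3. *Let Assumption 2.1 and (3.2) hold. An $\varepsilon$-solution of (2.2) can be computed with an expected number*

$$O\Big(\big(Q+\sqrt{Q\Gamma\kappa_0}\big)\log^3\kappa_0\,\log(1/\varepsilon)\Big)$$

*of evaluations of $(T_i,\nabla T_i)$. For $\mathrm{CVaR}_\beta$, one may replace $\Gamma$ by $(1-\beta)^{-1}$.*

*Proof.* By (5.1), $|z_0-z^*|^2\le4(J(z_0)-J^*)$. Apply $P_n$ repeatedly, $K$ times, resetting all $\phi_i$ to the current point each time. Let $x$ be the result. Set all $\phi_i=x$ once more, and let $z$ minimize $M^\phi+\frac L2\|\cdot-x\|^2$. This function lies between $J$ and $J+\frac L2\|\cdot-x\|^2$, so

$$\mathbb E[J(z)-J^*]\le\tfrac L2\,\mathbb E\|x-z^*\|^2\le\tfrac{\kappa_0}4\,\mathbb E|x-z^*|^2\le\kappa_0\big(\tfrac78\big)^K(J(z_0)-J^*).$$

Thus $O((Q+\Gamma\kappa_0)\log^2\kappa_0\,\log(\kappa_0/\varepsilon))$ evaluations suffice. This proves the theorem when $\Gamma\kappa_0\le2Q$.

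Otherwise, choose $\lambda>0$ with $L/(\alpha+\lambda)=2Q/\Gamma$, which is at least $2$ because $\Gamma\le Q$. Then $\rho^{-2}=\Gamma\kappa_0/(2Q)\le\kappa_0$. By the first case, the routine in Lemma 3.1 costs $O(Q\log^3\kappa_0)$, and it is called $O(\rho^{-1}\log(1/\varepsilon))$ times. □

### 5.3. A Lower Bound.

Let $\psi=\frac\alpha2\|\cdot\|^2$ and $z_0=0$. A *gradient method* is a possibly randomized algorithm that accesses the data only through evaluations of $(T_i,\nabla T_i)$, and whose evaluation points and output lie in the span of the gradients already computed. The optimality conditions of the model problems show that the algorithm of Theorem 5.3 is a gradient method. Our lower bound hides the links of Nesterov's quadratic chain [20] among the scenarios, as is done with nonquadratic links in [4].

THEOREM 5.4. *Let $\sigma=\mathrm{CVaR}_\beta$ with equal weights, let $k=(1-\beta)Q\ge1$, and let $\varepsilon\le1/\kappa_0$. Suppose a gradient method returns an $\varepsilon$-solution for every problem (2.2), in every dimension, with $\operatorname{tr}H_i\le L$. Then on some such problem its expected number of evaluations is at least*

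$$\frac Q{512}\,\max\Big\{1,\ \min\big\{\sqrt{\kappa_0/k},\ \kappa_0^{1/3},\ Q\big\}\Big\}.$$

*Proof.* Let $n$ be the larger of $1$ and $\lfloor\frac12\min\{\sqrt{\kappa_0/k},\kappa_0^{1/3},Q\}\rfloor$, so that $n\le Q/2$. Let $\pi$ be a uniformly random injection from $\{1,\dots,n\}$ into the scenarios. On $\mathcal Z=\mathbb R^n$, with the convention $x_0=1$, define

$$T_{\pi(j)}(x)=\tfrac L4(x_j-x_{j-1})^2,\qquad j=1,\dots,n,$$

and let all other $T_i$ vanish. All Hessians have trace at most $L$.

We first show that

$$x_n=0\quad\Longrightarrow\quad J(x)-J^*\ge2\varepsilon\,(J(0)-J^*). \tag{5.3}$$

This is clear for $n=1$. For $n\ge2$, put $k'=\max\{k,n\}$, so that $n^2k'\le\kappa_0/4$. Some feasible vector in the definition of CVaR gives weight at least $1/k'$ to every $\pi(j)$. If $x_n=0$, the Cauchy–Schwarz inequality therefore gives

$$J(x)\ge\frac L{4k'n}\ge\alpha n=2J(\mathbf 1)\ge2J^* .$$

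Hence $J(x)-J^*\ge L/(8k'n)$, whereas $J(0)-J^*\le L/(4k)$. The ratio is at least $k/(2k'n)\ge1/(2n^2)\ge2/\kappa_0$, which proves (5.3). It follows that the output has $x_n\ne0$ with probability at least $\frac12$.

Divide the run into consecutive phases, where phase $j$ ends with the first evaluation of scenario $\pi(j)$ made during that phase. By induction, the evaluation points in phase $j$ are supported on the first $j-1$ coordinates. At such points, every scenario other than $\pi(1),\dots,\pi(j)$ returns zero value and zero gradient. In particular, an output with $x_n\ne0$ requires all $n$ phases to be completed.

Condition on the random choices of the method and on $\pi(1),\dots,\pi(j-1)$. These determine the first $j-1$ phases, as well as the sequence of scenarios that the method evaluates in phase $j$ until it meets $\pi(j)$. The index $\pi(j)$ is uniform among at least $Q/2$ scenarios. Hence phase $j$ is completed within $Q/16$ evaluations with probability at most $\frac18$.

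By Markov's inequality, the probability that at least $n/2$ phases are completed this quickly is at most $\frac14$. With probability at least $\frac14$, therefore, all phases are completed and at least half of them take more than $Q/16$ evaluations. The expected cost is at least $nQ/128$, and some fixed $\pi$ attains this average. Since $n$ is at least one quarter of the maximum in the statement, the theorem follows. □

If $k\ge\kappa_0^{1/3}$, the lower bound has the order $Q+\sqrt{Q\kappa_0/(1-\beta)}$ and matches Theorem 5.3 up to logarithmic factors. The hard problems also satisfy Assumption 2.1 with $\tau=L$. For the worst-case risk measure with $Q=\kappa_0$ and $\varepsilon=1/Q$, gradient methods thus need $\Omega(Q^{4/3})$ solves on a class of problems for which the sketching approach needs $O(Q\log^3Q)$.

## 6. Conclusions.

For linear state equations and quadratic tracking costs, every convex risk measure over $Q$ scenarios can be minimized with $\widetilde O(Q+\sqrt{Q\kappa})$ PDE solves, provided explicit model problems are solved exactly. Once $Q\ge\kappa$, this is a polylogarithmic number of solves per scenario on average, without smoothing and regardless of the probability level. For CVaR at a fixed level, gradients alone achieve the risk-neutral bound $\widetilde O(Q+\sqrt{Q\kappa_0})$, but the cost of gradient methods necessarily grows as the level approaches one.

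We do not know whether the trace bound $\kappa$ in Theorem 4.5 can be replaced by the norm bound $\kappa_0$. This would matter for control-to-observation maps whose Hilbert–Schmidt norms grow under mesh refinement. A practical implementation would also need inexact model solves and much smaller sketches than our constants prescribe. Corollary 4.7, with one model problem per iteration, is the natural starting point.

## REFERENCES

[1] H. Antil, D. P. Kouri, D. Ridzal, and T. M. Surowiec, *RALES: A risk-averse augmented Lagrangian equality-constrained SQP method*, arXiv:2611.13201, 2026.

[2] W. Asness, B. Keith, B. Lazarov, A. Malandii, and S. Uryasev, *Exponential adaptive smoothing and importance sampling for optimization of the conditional value-at-risk*, arXiv:2606.11515, 2026.

[3] O. Ben-Eliezer, R. Jayaram, D. P. Woodruff, and E. Yogev, *A framework for adversarially robust streaming algorithms*, J. ACM, 69 (2022).

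[4] Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford, *Thinking inside the ball: Near-optimal minimization of the maximal loss*, arXiv:2105.01778, 2021.

[5] Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford, *A whole new ball game: A primal accelerated method for matrix games and minimizing the maximum of smooth functions*, arXiv:2311.10886, 2023.

[6] K. L. Clarkson, *Las Vegas algorithms for linear and integer programming when the dimension is small*, J. ACM, 42 (1995), pp. 488–499.

[7] D. Drusvyatskiy and C. Paquette, *Efficiency of minimizing compositions of convex functions and smooth maps*, Math. Program., 178 (2019), pp. 503–558.

[8] R. Frostig, R. Ge, S. M. Kakade, and A. Sidford, *Un-regularizing: Approximate proximal point and faster stochastic algorithms for empirical risk minimization*, in Proc. International Conference on Machine Learning, 2015.

[9] D. R. Karger and C. Stein, *A new approach to the minimum cut problem*, J. ACM, 43 (1996), pp. 601–640.

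[10] D. P. Kouri and T. M. Surowiec, *Risk-averse PDE-constrained optimization using the conditional value-at-risk*, SIAM J. Optim., 26 (2016), pp. 365–396. Numbering follows the MATHEON preprint, 2015.

[11] D. P. Kouri and T. M. Surowiec, *A primal–dual algorithm for risk minimization*, Math. Program., 193 (2022), pp. 337–363.

[12] J. Lacotte and M. Pilanci, *Fast convex quadratic optimization solvers with adaptive sketching-based preconditioners*, arXiv:2104.14101, 2021.

[13] G. Lan and Z. Zhang, *Optimal methods for convex risk averse distributed optimization*, arXiv:2203.05117, 2022.

[14] G. Lan and Y. Zhou, *An optimal randomized incremental gradient method*, Math. Program., 171 (2018), pp. 167–215.

[15] J. Langford and J. Shawe-Taylor, *PAC-Bayes & margins*, in Advances in Neural Information Processing Systems 15, 2002.

[16] H. Lin, J. Mairal, and Z. Harchaoui, *A universal catalyst for first-order optimization*, in Advances in Neural Information Processing Systems 28, 2015.

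[17] J. Mairal, *Incremental majorization-minimization optimization with application to large-scale machine learning*, SIAM J. Optim., 25 (2015), pp. 829–855.

[18] N. S. Manoj and K. K. Patel, *Distributionally robust linear regression with block Lewis weights*, arXiv:2607.00252, 2026.

[19] R. Mehta, J. Diakonikolas, and Z. Harchaoui, *Drago: Primal-dual coupled variance reduction for faster distributionally robust optimization*, arXiv:2403.10763, 2024.

[20] Y. Nesterov, *Lectures on Convex Optimization*, 2nd ed., Springer, Cham, 2018.

[21] R. I. Oliveira, *The lower tail of random quadratic forms with applications to ordinary least squares*, Probab. Theory Related Fields, 166 (2016), pp. 1175–1194.

[22] M. Pilanci and M. J. Wainwright, *Iterative Hessian sketch: Fast and accurate solution approximation for constrained least-squares*, J. Mach. Learn. Res., 17(53) (2016), pp. 1–38.

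[23] R. T. Rockafellar and S. Uryasev, *Conditional value-at-risk for general loss distributions*, J. Banking & Finance, 26 (2002), pp. 1443–1471.

[24] K. Smetana, O. Zahm, and A. T. Patera, *Randomized residual-based error estimators for parametrized equations*, SIAM J. Sci. Comput., 41 (2019), pp. A900–A926.
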